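# When are continuous outcomes no harder than binary ones?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare on-line prediction games by their minimax regret against every pool of experts, where an expert may use the current and past instances. Fix a convex reference game that has a finite mixability constant $\eta$ and is bounded or mixable. We determine exactly how much the minimax regret for a finite pool can increase when some trials are played with another loss function or outcome set. The answer is a one-trial quantity, defined by exponential mixtures with learning rate $\eta$. The proof describes all value functions that a reference game can produce: up to additive constants and limits, they depend only on $\eta$. If the reference game has finitely many outcomes, a generic conversion algorithm achieves the bound, also for infinite pools.

We apply this to convex losses on $[0,1]$ in a model where trials may be cancelled. For a loss $\varphi(|y-\hat y|)$ with $\varphi$ continuous, convex and strictly increasing, continuous and binary outcomes give the same minimax regret for every pool if and only if $\varphi'e^{-\eta\varphi}$ is log-concave. For ordinary function classes, with no cancellations, the condition is sufficient.

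## 1 Introduction

An on-line learner tries to keep its total loss close to that of the best expert in a pool. The excess is called the regret. Vovk [2] showed that for many loss functions exponential weights keep the regret against $N$ experts below $(\ln N)/\eta$. The largest learning rate $\eta$ for which his argument works is now called the mixability constant.

Kivinen and Warmuth [1] asked what happens when binary outcomes are replaced by outcomes in $[0,1]$. They gave a derivative condition under which Vovk's bound survives, verified it for the square and relative entropy losses, and designed a separate algorithm for the absolute loss. Haussler, Kivinen and Warmuth [3] proved asymptotically tight bounds for binary outcomes and left open the extension to continuous outcomes for more general losses.

The condition of [1] is only sufficient, and it transfers one bound for one kind of pool. We ask when the minimax regret itself is unchanged, for every pool and every horizon. Rates are known for many large pools [4, 5], but estimates that lose constant or logarithmic factors cannot decide such an equality.

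Our main result, Theorem 6, answers a more general question. Let the reference game be convex, with finite mixability constant, and either bounded or mixable. For any other game we define a *deficiency* $\delta$ by a calculation that involves one trial. If $m$ trials are moved to the other game, the supremum over all finite pools of the increase in minimax regret is exactly $m\delta$. Hence enlarging the outcome set is free for all finite pools if and only if $\delta\le0$. No smoothness is assumed, and the outcome sets are arbitrary. The statement is modelled on the comparison of statistical experiments by Blackwell [6] and Le Cam [7].

The proof explains why exponential weights appear in a statement about arbitrary pools. After an exponential change of variables with rate $\eta$, every value function of the game is convex. Conversely, we show that every function with this property, and with the obvious monotonicity and translation properties, is approximately a value function plus a constant (Theorem 5).

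For convex losses on $[0,1]$, under mild monotonicity assumptions and with cancellation of trials allowed, the condition $\delta\le0$ becomes an explicit test on slopes and curvatures (Theorem 12). It is passed by $|y-\hat y|^q$ for every $q\ge1$ and by the Huber loss. It can fail even when continuous and binary outcomes have the same mixability constant.

The closest earlier work concerns particular reductions. Ordentlich and Cover [8] showed that portfolio selection against constant rebalanced portfolios has the same minimax regret as the corresponding logarithmic loss problem; see [9, Chapter 10] for static experts. Our conversion algorithm extends their device of averaging over simulated outcome sequences from the logarithmic loss to any reference game with finitely many outcomes. Koolen and de Rooij [10] also convert logarithmic loss strategies to mixable losses. On the side of lower bounds, Vovk [11] proved that his bound cannot be improved for all $N$ simultaneously, and a theorem of Watkins, reported in [12], gives the same for each fixed $N$. We need a version that allows head starts and covers non-mixable games (Theorem 4). We know of no earlier necessary and sufficient condition for a comparison over all pools.

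Our necessity proofs use experts that remember past instances, so for ordinary function classes we prove only sufficiency. The conversion algorithm takes exponential time in general. We also treat only regret, and not bounds that multiply the loss of the best expert by a factor larger than one.

## 2 Basic notions

A *game* consists of a nonempty set $Y$ of outcomes, a compact space $A$ of predictions, and a loss function $L\colon Y\times A\to[0,\infty]$ that is lower semicontinuous in the prediction. Let $U$ be the set of predictions $u$ for which $L(\cdot,u)$ is bounded. We assume that $U$ is nonempty. All norms below are supremum norms.

For a finitely supported probability vector $v$ and a rate $\zeta>0$, write

$$M^v_\zeta(z)=\frac1\zeta\ln\sum_j v_je^{\zeta z_j},\qquad M^v_0(z)=\sum_jv_jz_j .$$

This mean is monotone in $z$ and commutes with adding a constant. It is continuous and nondecreasing in $\zeta$. We apply it pointwise when the $z_j$ are functions or vectors.

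A bounded function $s$ on $Y$ is a *superprediction* if $L(\cdot,a)\le s$ for some $a\in A$. Let $\Sigma$ be the set of superpredictions. The game is *$\zeta$-mixable* if $-M^v_\zeta(-s_1,\dots,-s_k)\in\Sigma$ for all $v$ and all $s_j\in\Sigma$. It is *convex* if it is $0$-mixable, which holds for instance when $A$ is convex and $L$ is convex in the prediction. The *mixability constant* $\eta$ of a convex game is the supremum of the rates at which it is mixable.

A *reference game* is a convex game with $\eta<\infty$ in which $L$ is bounded or $\eta>0$. The square and absolute losses on $[0,1]$ and the logarithmic loss on a finite alphabet are examples. From now on $\eta$ is the constant of the reference game under discussion, and $M^v=M^v_\eta$.

A *pool* consists of a horizon $T$, an instance set $X$, and a nonempty family $F$ of experts. At trial $t$ the adversary presents $x_t\in X$, and each expert $f$ gives advice $f(x_1,\dots,x_t)\in U$. The learner, which is deterministic and knows the pool, predicts $\hat y_t\in A$. The adversary then chooses $y_t\in Y$. The regret to $f$ is

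$$\operatorname{Reg}(f)=\sum_{t=1}^T\bigl(L(y_t,\hat y_t)-L(y_t,f(x_1,\dots,x_t))\bigr),$$

and $R(F)$ is the minimax value of $\sup_f\operatorname{Reg}(f)$.

A pool is *finite* if it has finitely many experts. It is *memoryless* if every expert is a fixed function of $x_t$; these pools are the ordinary function classes. The model of [1] is the *unrestricted* pool, in which $X=U^N$ and the $i$th expert advises $x_{t,i}$.

## 3 Framework for analysis

For a bounded function $h$ on $Y$, let

$$\operatorname{val}(h)=\min_{a\in A}\sup_{y\in Y}\bigl(L(y,a)+h(y)\bigr).$$

By compactness and semicontinuity the minimum is attained, necessarily in $U$. The functional $\operatorname{val}$ is monotone and commutes with adding a constant, so it is 1-Lipschitz. Moreover, $s\in\Sigma$ if and only if $\operatorname{val}(-s)\le0$. Thus $\Sigma$ is closed, and a reference game is mixable at the rate $\eta$ itself.

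Fix a reference game and a pool of $N$ experts. For $S\in\mathbb R^N$, let $V_F(S)$ be the minimax value of $\max_i(S_i+\operatorname{Reg}(i))$. Then $R(F)=V_F(0)$. Backward induction gives $V_F=V_0$, where $V_T(S)=\max_iS_i$ and

$$V_{t-1}(S)=\sup_{x_t}\ \operatorname{val}\bigl(y\mapsto V_t(S-L(y,\mathbf u_t))\bigr). \tag{3.1}$$

Here $\mathbf u_t$ is the vector of advice and $L(y,\mathbf u_t)$ is the vector of its losses. We suppress the dependence of $V_t$ on $x_1,\dots,x_t$.

These values are finite, by two standard bounds for exponential weights [2, 9]:

$$R(F)\le\frac{\ln N}{\eta}\quad\text{if }\eta>0,\qquad\qquad R(F)\le B\sqrt{\tfrac12T\ln N}\quad\text{if }L\le B. \tag{3.2}$$

We call a function $V\colon\mathbb R^N\to\mathbb R$ *admissible* if it is nondecreasing, satisfies $V(S+c\mathbf 1)=V(S)+c$, and satisfies

$$V\bigl(M^v(S^1,\dots,S^k)\bigr)\le M^v\bigl(V(S^1),\dots,V(S^k)\bigr) \tag{3.3}$$

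for all $v$ and $S^1,\dots,S^k$. For $\eta>0$, inequality (3.3) says that $e^{\eta V}$ is convex in the weights $w_i=e^{\eta S_i}$. For $\eta=0$ it says that $V$ is convex. Admissible functions are 1-Lipschitz, and a finite maximum of admissible functions is admissible.

**Lemma 1.** *In a reference game, all the value functions $V_t$ of a finite pool are admissible.*

**Proof.** We first show that $\operatorname{val}$ satisfies (3.3). Let $c_j=\operatorname{val}(h_j)$ and $c=M^v(c_1,\dots,c_k)$. Each $c_j-h_j$ is a superprediction. Mixing these with the probabilities $v_je^{\eta(c_j-c)}$ gives the superprediction $c-M^v(h_1,\dots,h_k)$. Hence $\operatorname{val}(M^v(h_1,\dots,h_k))\le c$.

The function $V_T$ is admissible. If $V_t$ is admissible and $S=M^v(S^1,\dots,S^k)$, then

$$V_t(S-L(y,\mathbf u_t))\le M^v\bigl(V_t(S^1-L(y,\mathbf u_t)),\dots,V_t(S^k-L(y,\mathbf u_t))\bigr).$$

Applying $\operatorname{val}$ and taking the supremum over $x_t$ gives (3.3) for $V_{t-1}$. The other two properties pass directly through (3.1). □

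**Lemma 2.** *If $V$ is admissible and $S^0\in\mathbb R^N$, there are a probability vector $v$ and a number $b$ such that $V(S)\ge M^v(S)-b$ for all $S$, with equality at $S^0$.*

**Proof.** For $\eta>0$, the function $e^{\eta V}$ is positive, convex, nondecreasing and homogeneous of degree one in $w$. At each point it therefore has a supporting linear function with nonnegative coefficients, not all zero. Normalize these coefficients. For $\eta=0$, take a subgradient of $V$. Monotonicity and the translation property make it a probability vector. □

We shall also use *idle trials*, in which all experts give the same advice $u_0$. Such a trial adds the constant $\operatorname{val}(-L(\cdot,u_0))$ to the value. Fix $y_0\in Y$ and choose $u_0$ to minimize $L(y_0,\cdot)$ over $U$ to within $\varepsilon$. Then the constant lies in $[-\varepsilon,0]$.

## 4 Which value functions occur

We now prove a converse to Lemma 1. Throughout this section the game is a reference game. We first show that a failure of mixability can be seen on nearly equal superpredictions, with any prescribed weights. This is a form of the Tietze–Nakajima principle that a closed, connected, locally convex set is convex.

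**Lemma 3.** *Let $\zeta>\eta$, $0<\lambda<1$ and $\varepsilon>0$. There are $s,s'\in\Sigma$ with $\|s-s'\|\le\varepsilon$ and*

$$-\frac1\zeta\ln\bigl(\lambda e^{-\zeta s}+(1-\lambda)e^{-\zeta s'}\bigr)\notin\Sigma .$$

**Proof.** Suppose not. Let $E=\{e^{-\zeta s}:s\in\Sigma\}$, and call two positive functions $p,q$ *close* if $\|\ln p-\ln q\|\le\zeta\varepsilon$.

If $p,q\in E$ are close, so are any two points of the segment between them. The points of this segment that belong to $E$ form a closed set, and by our supposition there is a third such point strictly between any two. Hence the whole segment lies in $E$.

Now let $p,q\in E$ be arbitrary. Since $\Sigma$ is convex, the functions $p_j=p^{1-j/m}q^{j/m}$, for $0\le j\le m$, belong to $E$. They take values in a fixed compact interval of $(0,\infty)$, and $\rho=\max_j\|p_{j+1}-p_j\|$ is $O(1/m)$. Choose $m$ even and so large that any two functions with values in this interval and at distance at most $2\rho$ are close.

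Simultaneously replace each $p_j$ with $0<j<m$ by $(p_{j-1}+p_{j+1})/2$. The new functions lie in $E$, take values in the same interval, and have consecutive distances at most $\rho$. We can therefore repeat the operation. It is the averaging operator of a simple random walk absorbed at $0$ and $m$, so the $j$th function converges uniformly to $(1-j/m)p+(j/m)q$.

Thus $(p+q)/2\in E$. Since $\Sigma$ is closed, $E$ is convex. The game is then $\zeta$-mixable, contradicting $\zeta>\eta$. □

Let $Q^n_T$ be the value function of the unrestricted pool with $n$ experts and horizon $T$. Write $\bar M$ for the mean $M^v$ with uniform $v$.

**Theorem 4.** *Let $n\ge2$. As $T\to\infty$,*

$$Q^n_T(S)-Q^n_T(0)\longrightarrow\bar M(S)$$

*uniformly on bounded sets. Further, $Q^n_T(0)\to(\ln n)/\eta$, read as $\infty$ if $\eta=0$, and $\limsup_T\,\bigl(Q^n_{T+1}(0)-Q^n_T(0)\bigr)\le0$.*

**Proof.** We omit the superscript $n$.

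*One more trial is worth little.* Take an optimal learner for horizon $T$ and initial vector $S$. In a game of $T+1$ trials run $T+1$ copies of it, with the $j$th copy ignoring trial $j$. By convexity we can predict with loss at most the average loss of the $T$ active copies. Adding the guarantees of all copies gives

$$(T+1)S_i+T\operatorname{Reg}(i)\le(T+1)Q_T(S)$$

for every $i$. Hence $Q_{T+1}((1+1/T)S)\le(1+1/T)Q_T(S)$, and so

$$Q_{T+1}(S)-Q_T(S)\le\frac{Q_T(0)+2\|S\|}{T}. \tag{4.1}$$

Idle trials show that $Q_T(S)\ge\max_iS_i$. Together with (3.2), this shows that the right-hand side of (4.1) tends to zero. The last assertion follows.

*Passing to a limit.* The functions $Q_T-Q_T(0)$ are 1-Lipschitz and vanish at $0$. By the Arzelà–Ascoli theorem, it suffices to show that every locally uniform limit $W$ of a subsequence equals $\bar M$. Such a $W$ is symmetric and admissible, and $W(0)=0$. By (3.1), (4.1) and monotonicity,

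$$\operatorname{val}\bigl(y\mapsto W(S_1-s_1(y),\dots,S_n-s_n(y))\bigr)\le W(S) \tag{4.2}$$

for all $S$ and all $s_1,\dots,s_n\in\Sigma$.

*Concavity in each weight.* We use a touching argument of the kind familiar from viscosity solutions [13]. Fix $\zeta>\eta$ and all coordinates of $S$ except the $i$th. Regard $e^{\zeta W(S)}$ as a function $H(w)$ of $w=e^{\zeta S_i}$. Admissibility implies that $H(w)$ is nondecreasing and $H(w)/w$ is nonincreasing. We claim that $H$ is concave.

Otherwise $H$ falls strictly below its chord on some interval $[w_1,w_2]$. For every $\beta$ near the slope of the chord, the minimum $\alpha$ of $H(w)-\beta w$ on this interval is attained at an interior point $w_0$. Since $\alpha$ is strictly decreasing in $\beta$, we may arrange that $\alpha\ne0$ and $\beta\ne0$. We have

$$H(w)\ge\alpha+\beta w\quad\text{near }w_0,\qquad H(w_0)=\alpha+\beta w_0 .$$

Monotonicity of $H$, applied to the left of $w_0$, gives $\beta>0$. Monotonicity of $H(w)/w$, applied to the right, gives $\alpha>0$. Hence $\lambda=\beta w_0/H(w_0)$ lies in $(0,1)$.

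Let $S$ correspond to $w_0$. Take $s,s'$ from Lemma 3 for this $\lambda$ and a sufficiently small $\varepsilon$, and denote their mixture by $r\notin\Sigma$. In (4.2) put $s_i=s$ and $s_j=s'$ for $j\ne i$. The function inside $\operatorname{val}$ is

$$-s'+\frac1\zeta\ln H\bigl(w_0e^{-\zeta(s-s')}\bigr)\ \ge\ -s'+\frac1\zeta\ln\bigl(\alpha+\beta w_0e^{-\zeta(s-s')}\bigr)\ =\ W(S)-r .$$

Since $\operatorname{val}(-r)>0$, this contradicts (4.2). The claim follows.

*Identifying the limit.* The claim says that the reverse of (3.3) holds at rate $\zeta$ for vectors that differ in only one coordinate. Letting $\zeta\downarrow\eta$, we obtain equality in (3.3) for such vectors.

If $\eta>0$, the function $e^{\eta W}$ is thus convex in the weights $e^{\eta S_i}$ and affine in each one separately. It is a polynomial whose Hessian is positive semidefinite with zero diagonal, so it is affine. If $\eta=0$, the same argument applies to $W$ as a function of $S$. In both cases symmetry, the translation property and $W(0)=0$ give $W=\bar M$.

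Finally, take $S=(0,-K,\dots,-K)$. Since $Q_T(S)\ge0$, we get $\liminf_TQ_T(0)\ge-\bar M(S)$. As $K\to\infty$, the right-hand side tends to $(\ln n)/\eta$. For $\eta>0$ the matching upper bound is (3.2). □

For mixable games, the limit of $Q^n_T(0)$ recovers Watkins's theorem [12]. What we need below is the limiting dependence on $S$.

If a pool is divided into $n$ nonempty groups and $S\in\mathbb R^n$, we write $V_F(S)$ for the value when every member of group $j$ starts from $S_j$. By Lemma 1 this function is admissible.

**Theorem 5.** *Let $V$ be admissible on $\mathbb R^n$, and let $B,\varepsilon>0$. There are a finite pool $F$, divided into $n$ groups, and a constant $C$ such that*

$$|V_F(S)-V(S)-C|\le\varepsilon\qquad\text{whenever }\|S\|\le B .$$

**Proof.** Apply Lemma 2 at the points of a fine finite net of the cube $\|S\|\le B$. This approximates $V$ uniformly on the cube by

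$$\max_{1\le k\le K}\bigl(M^{v^k}(S)-b_k\bigr). \tag{4.3}$$

After a small perturbation, all entries of all the $v^k$ are positive multiples of $1/n_0$ for some $n_0\ge2$, and the error is at most $\varepsilon/3$.

We next choose $C$, multiples $n_k$ of $n_0$, and horizons $T_k\ge1$ such that

$$\bigl|Q^{n_k}_{T_k}(S')-\bar M(S')-(C-b_k)\bigr|\le\varepsilon/3\qquad\text{for }S'\in\mathbb R^{n_k},\ \|S'\|\le B. \tag{4.4}$$

Suppose first that $\eta>0$. The numbers $\ln(mn_0)/\eta$ tend to infinity with gaps tending to zero. For large $C$ we can therefore make each $(\ln n_k)/\eta$ as close to $C-b_k$ as we wish. Theorem 4 then gives (4.4) for large $T_k$.

Suppose that $\eta=0$. Put $n_k=n_0$, and let $T_k$ be the first $T$ with $Q^{n_0}_T(0)\ge C-b_k$. As $C\to\infty$ we have $T_k\to\infty$, and by Theorem 4 the overshoot tends to zero. Again (4.4) holds for large $C$.

Now give each group $\max_kn_k$ experts, and let the horizon be $\max_kT_k$. Part of the first instance is an index $k$. Once it is announced, group $j$ splits in a predetermined way into $n_kv^k_j$ nonempty teams. During the first $T_k$ trials, each instance specifies arbitrary advice for each of the $n_k$ teams. The remaining trials are idle, with total effect at most $\varepsilon/3$.

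Given $k$, the first $T_k$ trials form the unrestricted game. Its initial vector $S'$ contains $S_j$ exactly $n_kv^k_j$ times, so $\bar M(S')=M^{v^k}(S)$. The adversary chooses $k$, and hence $V_F(S)-C$ is within $2\varepsilon/3$ of (4.3). □

Thus two reference games with the same mixability constant have the same value functions, up to additive constants and locally uniform limits.

## 5 The comparison theorem

Let $G'=(Y',A',L')$ be a reference game with mixability constant $\eta$, and let $G=(Y,A,L)$ be any game. Primes indicate objects that belong to $G'$. Fix a map $\tau\colon U'\to U$. An expert who advises $u$ in $G'$ advises $\tau(u)$ in $G$.

For a finitely supported distribution $v$ on $U'$, form Vovk's mixtures in both games, using the rate $\eta$ of the reference game:

$$\Delta_v(y)=-M^v\bigl(u\mapsto-L(y,\tau(u))\bigr),\qquad \Delta'_v(z)=-M^v\bigl(u\mapsto-L'(z,u)\bigr).$$

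The amounts by which predictions exceed these mixtures are

$$\gamma(a,v)=\sup_{y\in Y}\bigl(L(y,a)-\Delta_v(y)\bigr),\qquad \gamma'(a',v)=\sup_{z\in Y'}\bigl(L'(z,a')-\Delta'_v(z)\bigr).$$

We define the *deficiency* by

$$\delta=\sup_{a'\in U'}\ \min_{a\in A}\ \sup_v\ \bigl(\gamma(a,v)-\gamma'(a',v)\bigr). \tag{5.1}$$

The minimum exists by semicontinuity. Taking $v$ concentrated at $a'$ shows that $\delta>-\infty$. We allow $\delta=\infty$.

For a pool $F$ with advice in $U'$ and a set $I$ of trials, let $R_I(F)$ be the minimax regret when the trials in $I$ are played in $G$ and the others in $G'$.

**Theorem 6.** *Let $G'$ be a reference game and $G$ any game. For every $m\ge1$,*

$$\sup\,\bigl(R_I(F)-R_\emptyset(F)\bigr)=m\delta ,$$

*where the supremum is over all finite pools $F$, of any horizon, and all sets $I$ of $m$ trials.*

**Proof.** For the upper bound we may assume $\delta<\infty$. We show that for every admissible $V$, every $S$ and every advice vector $\mathbf u$,

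$$\operatorname{val}\bigl(y\mapsto V(S-L(y,\tau\mathbf u))\bigr)\le\delta+\operatorname{val}'\bigl(z\mapsto V(S-L'(z,\mathbf u))\bigr). \tag{5.2}$$

Let $a'\in U'$ attain the minimum on the right, and let $a$ attain the minimum in (5.1) for this $a'$. Fix $y$, and take $v$ and $b$ from Lemma 2 at the point $S-L(y,\tau\mathbf u)$. Let $\tilde v$ be the distribution of $u_i$ when $i$ has probability proportional to $v_ie^{\eta S_i}$. Then

$$\begin{aligned}
L(y,a)+V(S-L(y,\tau\mathbf u))
&=M^v(S)-b+L(y,a)-\Delta_{\tilde v}(y)\\
&\le M^v(S)-b+\delta+\gamma'(a',\tilde v)\\
&=\delta+\sup_z\bigl(L'(z,a')+M^v(S-L'(z,\mathbf u))-b\bigr)\\
&\le\delta+\sup_z\bigl(L'(z,a')+V(S-L'(z,\mathbf u))\bigr).
\end{aligned}$$

This proves (5.2).

By Lemma 1, inequality (5.2) applies to the value functions $V'_t$ of the pool played entirely in $G'$. Backward induction now bounds the value after trial $t$ in the mixed schedule by $V'_t+\delta\,|I\cap\{t+1,\dots,T\}|$. At $t=0$ this is the upper bound.

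For the lower bound, let $d<\delta$. Choose $a'$ for which the minimum in (5.1) exceeds $d$. The sets $\{a:\gamma(a,v)-\gamma'(a',v)>d\}$ are open and cover $A$. Take a finite subcover, given by $v^1,\dots,v^K$, and let $\mathbf u=(u_1,\dots,u_n)$ list the union of their supports. The function

$$V(S)=\max_k\bigl(M^{v^k}(S)-\gamma'(a',v^k)\bigr)$$

is admissible on $\mathbb R^n$. Predicting $a'$ shows that

$$\operatorname{val}'\bigl(z\mapsto V(-L'(z,\mathbf u))\bigr)\le0 ,$$

whereas the covering property gives

$$\operatorname{val}\bigl(y\mapsto V(-L(y,\tau\mathbf u))\bigr)=\min_a\max_k\bigl(\gamma(a,v^k)-\gamma'(a',v^k)\bigr)\ge d .$$

Apply Theorem 5 to $V$, with $B$ bounding the losses of all $u_j$ and $\tau(u_j)$. Put in front of the resulting pool one trial in which group $j$ advises $u_j$. For the new pool $F$ we have $R_\emptyset(F)\le C+\varepsilon$ and $R_{\{1\}}(F)\ge C+d-\varepsilon$. This settles $m=1$.

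For general $m$, play $m$ copies of this pool in succession. An expert is an $m$-tuple of experts, and in the $j$th phase it follows its $j$th component, applied to the instances of that phase. The regret to the best tuple is the sum of the regrets of the phases. Both players can concatenate their strategies, so the minimax values add. □

**Corollary 7.** *Suppose that the reference game $G'$ is obtained from $G$ by restricting the outcomes to $Y'\subseteq Y$, that $U'=U$, and that $\tau$ is the identity. The two games have the same minimax regret for every finite pool if and only if $\delta\le0$. If $\delta>0$, there is a sequence of finite pools along which the difference grows at least linearly in the horizon.*

**Proof.** Additional outcomes cannot hurt the adversary, so $R_I(F)$ is nondecreasing in $I$. If $\delta\le0$, apply the upper bound of Theorem 6 with all trials in $I$. If $\delta>0$, use the concatenated pools from its proof. □

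## 6 Generic conversion algorithm

In this section $Y'$ is finite. The deficiency then has a dual description, in which each outcome of $G$ is replaced by a distribution over outcomes of $G'$.

**Lemma 8.** *For real $d$, we have $\delta\le d$ if and only if the following holds. For every $a'\in U'$ there is $\psi(a')\in A$, and for every $y\in Y$ there is a distribution $p$ on $Y'$, depending on $a'$ and $y$, such that*

$$L(y,\psi(a'))-L(y,\tau(u))\le d+M^p\bigl(z\mapsto L'(z,a')-L'(z,u)\bigr)\qquad\text{for all }u\in U'. \tag{6.1}$$

**Proof.** Let $\theta(r)=e^{\eta r}$ if $\eta>0$, and $\theta(r)=r$ if $\eta=0$. Given $a'$, $a$ and $y$, put

$$g(u)=\theta\bigl(L(y,a)-L(y,\tau(u))-d\bigr),\qquad g_z(u)=\theta\bigl(L'(z,a')-L'(z,u)\bigr).$$

By (5.1), the inequality $\delta\le d$ means that for each $a'$ there is an $a$ such that, for all $y$ and $v$,

$$\sum_uv_ug(u)\le\max_z\sum_uv_ug_z(u).$$

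By von Neumann's minimax theorem, for each finite set of advice there is then a $p$ with $g\le\sum_zp_zg_z$ on that set. By compactness of the simplex, one $p$ works on all of $U'$. This is (6.1) with $\psi(a')=a$. The converse follows by averaging with respect to $v$. □

**Algorithm 9. (The Conversion Algorithm)** The algorithm plays $G$ by simulating a learner $\mathcal B$ for $G'$. It keeps a weight $w_h$ for each sequence $h$ of simulated outcomes.

**Assumptions:** The set $Y'$ is finite, $\delta\le d<\infty$, and the predictions of $\mathcal B$ lie in $U'$.

**Initialization:** Give the empty sequence weight 1.

**Prediction:** At trial $t$, for each $h\in(Y')^{t-1}$, let $b_h$ be the prediction of $\mathcal B$ given the instances $x_1,\dots,x_t$ and the outcomes $h$. Let $v$ be the distribution of $b_h$ under the normalized weights. Using mixability, choose $a'_t$ with $L'(\cdot,a'_t)\le\Delta'_v$. Predict $\psi(a'_t)$.

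**Update:** Let $p_t$ be the distribution of Lemma 8 for $a'_t$ and $y_t$. For all $h$ and all $z\in Y'$, set

$$w_{hz}=w_h\,p_t(z)\,e^{\eta(L'(z,a'_t)-L'(z,b_h))}.$$

**Theorem 10.** *For every pool, finite or infinite, and every expert $f$, the Conversion Algorithm satisfies*

$$\operatorname{Reg}(f)\le Td+\max_{h\in(Y')^T}\operatorname{Reg}'_h(f),$$

*where $\operatorname{Reg}'_h(f)$ is the regret of $\mathcal B$ to $f$ on the same instances with outcomes $h$.*

**Proof.** Fix a run of the algorithm, and let $P=p_1\times\dots\times p_T$. For $h\in(Y')^T$ put

$$Z(h)=\sum_{t=1}^T\bigl(L'(h_t,a'_t)-L'(h_t,b_{h_1\dots h_{t-1}})\bigr).$$

If $\eta>0$, trial $t$ multiplies the total weight by $\sum_zp_t(z)e^{\eta(L'(z,a'_t)-\Delta'_v(z))}\le1$. The final weight of $h$ is $P(h)e^{\eta Z(h)}$, so $M^P(Z)\le0$. If $\eta=0$, the $t$th term of $Z$ has expectation $\sum_zp_t(z)(L'(z,a'_t)-\Delta'_v(z))\le0$, with the same conclusion.

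Now add the inequalities (6.1) over the trials, with $u$ equal to the advice of $f$. The mean $M$ is additive over independent variables, so

$$\operatorname{Reg}(f)-Td\le M^P\bigl(h\mapsto Z(h)+\operatorname{Reg}'_h(f)\bigr)\le M^P(Z)+\max_h\operatorname{Reg}'_h(f).\qquad\square$$

Since $Y'$ is finite, a learner with finite worst-case regret always predicts in $U'$. Hence the equality in Corollary 7 extends to infinite pools in this case.

The derivative condition in Lemma 7 of [1], taken with $c=1/\eta$, makes $e^{\eta(L(y,a)-L(y,u))}$ convex in $y$. It therefore gives (6.1) with $d=0$ and $p=(1-y,y)$. By Theorem 10, that condition already preserves the minimax regret of every pool. The general criterion is obtained by letting $p$ depend on the prediction as well as on the outcome.

**Example 11.** Let $G'$ be the logarithmic loss on a finite alphabet, divided by $\alpha>0$, so that $\eta=\alpha$. Let $G$ have the same simplex of predictions, with bounded loss at each interior point, and let $\tau$ be the identity. With $d=0$ and $\psi(a)=a$, condition (6.1) reads

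$$e^{-\alpha L(y,u)}\le e^{-\alpha L(y,a)}\sum_zp_z\frac{u_z}{a_z}.$$

It says that $e^{-\alpha L(y,\cdot)}$ has an affine majorant touching it at each interior point $a$. This is equivalent to concavity on the interior. Thus $\alpha$-exp-concavity implies $\delta\le0$; for portfolios this is the reduction of [8].

Conversely, suppose that $\delta\le0$ and that no interior prediction is weakly dominated in $G$ by a different prediction. Putting $u=a'$ in (6.1) forces $\psi(a')=a'$, so the loss is $\alpha$-exp-concave on the interior. For such games, exp-concavity is exactly the condition under which a trial can replace a logarithmic loss trial without ever increasing the minimax regret. □

## 7 Continuous-valued outcomes

Let $L\ge0$ be continuous on $[0,1]^2$, and write $L_y=L(y,\cdot)$. We assume that each $L_y$ is convex with $L_y(y)=0$, that $L_0$ is strictly increasing, and that $L_1$ is strictly decreasing.

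We allow the adversary to *cancel* a trial. Formally, we add an outcome $\circ$ with $L_\circ=0$, and compare the outcome sets $Y'=\{0,1,\circ\}$ and $Y=[0,1]\cup\{\circ\}$. This prevents an intermediate outcome from being useful merely as a way of passing over an unfavourable trial.

For memoryless pools, cancellation does not change the minimax regret. Indeed, the adversary can keep $\operatorname{Reg}(f)$ from decreasing by answering $0$ when $\hat y_t\ge f(x_t)$ and $1$ otherwise. A regret bound for $T$ trials therefore holds for fewer trials, and the learner can simply ignore the cancelled ones.

The outcome $\circ$ does not affect mixability. The binary game is a reference game, since strict monotonicity makes its constant $\eta$ finite. Put

$$\chi(r)=\frac{1-e^{-\eta r}}{\eta},$$

with $\chi(r)=r$ if $\eta=0$.

**Theorem 12.** *Under the assumptions of this section, with cancellation allowed, the following are equivalent.*

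*(a) Continuous and binary outcomes give the same minimax regret for every finite pool.*

*(b) They give the same minimax regret for every pool.*

*(c) For every $y\in[0,1]$, both of the following hold:*

- *on $[y,1]$, the difference $L_0-L_y$ is nondecreasing, and $\chi(L_y)$ is a convex function of $\chi(L_0)$;*
- *on $[0,y]$, the difference $L_1-L_y$ is nonincreasing, and $\chi(L_y)$ is a convex function of $\chi(L_1)$.*

*If (c) holds, the minimax regrets also agree without cancellation for every memoryless pool.*

**Proof.** By Corollary 7 and Theorem 10, each of (a) and (b) is equivalent to (6.1) with $d=0$. Putting $u=a'$ and $y=0,1$ there forces $\psi(a')=a'$.

For a fixed prediction $a$, define

$$D_y(u)=e^{\eta L_y(a)}\bigl(\chi(L_y(a))-\chi(L_y(u))\bigr).$$

This equals $(e^{\eta r}-1)/\eta$ with $r=L_y(a)-L_y(u)$, or $r$ itself if $\eta=0$. So (6.1) says that for all $a$ and $y$ there are $p_0,p_1\ge0$ with $p_0+p_1\le1$ and

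$$D_y\le p_0D_0+p_1D_1\quad\text{on }[0,1]. \tag{7.1}$$

For $y=\circ$ this is trivial. By symmetry it suffices to relate the case $a\ge y$ of (7.1) to the first half of (c).

Assume (c), and let $y<a<1$. On $[y,1]$ the function $D_y$ is a concave nondecreasing function of $D_0$, and both vanish at $a$. A supporting line gives $D_y\le p_0D_0$ on this interval, with $p_0\ge0$. For $u>a$ we have $D_0(u)<0$, and monotonicity of $L_0-L_y$ gives $D_0(u)\le D_y(u)$. Hence $p_0\le1$. For $u<y$,

$$D_y(u)\le D_y(y)\le p_0D_0(y)\le p_0D_0(u).$$

Thus (7.1) holds with $p_1=0$. If $a=y$, then $D_y\le0$ and we take $p_0=p_1=0$. The case $y<a=1$ follows by letting $a\uparrow1$ along a sequence on which $p_0$ converges.

Conversely, assume (7.1), and let $y<a<1$. No convex combination of the points $(D_0(u),D_1(u))$ has both coordinates positive. Otherwise mixability would give a prediction strictly better than $a$ on both binary outcomes, which is impossible. By separation,

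$$(1-q)D_0+qD_1\le0$$

for some $q\in[0,1]$. Since $D_0$ and $D_1$ each take positive values, $0<q<1$.

We may therefore subtract a multiple of $(1-q,q)$ from $(p_0,p_1)$ until one coefficient vanishes, and (7.1) remains true. If $p_0=0$, then $D_y(y)\ge0>D_1(y)$ forces $p_1=0$ as well. In all cases,

$$D_y\le p_0D_0\qquad\text{for some }p_0\in[0,1].$$

So $\chi(L_y)$, as a function of $\chi(L_0)$, has a supporting line from below at every interior point, and is convex. For $u<a$ we have $D_0(u)>0$, and hence $D_y(u)\le D_0(u)$. This says that $L_0(u)-L_y(u)\le L_0(a)-L_y(a)$. Continuity covers the endpoints.

The last assertion follows from the remark on memoryless pools. □

For smooth losses, condition (c) is a derivative test. Suppose that $L_y$ is twice differentiable with nonzero derivative at every $a\in(0,1)$ other than $y$, and put

$$\kappa(y,a)=\frac{L_y''(a)}{|L_y'(a)|}-\eta\,|L_y'(a)| .$$

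For $a>y$, the slope of $\chi(L_y)$ with respect to $\chi(L_0)$ is $L_y'e^{-\eta L_y}/(L_0'e^{-\eta L_0})$. Its logarithmic derivative is $\kappa(y,a)-\kappa(0,a)$. Thus (c) says that

$$|L_y'(a)|\le|L_e'(a)|\quad\text{and}\quad\kappa(y,a)\ge\kappa(e,a), \tag{7.2}$$

where $e=0$ if $y<a$ and $e=1$ if $y>a$.

**Corollary 13.** *Let $L(y,a)=\varphi(|y-a|)$, where $\varphi$ is continuous, convex and strictly increasing on $[0,1]$, with $\varphi(0)=0$. The statements of Theorem 12 hold if and only if $\varphi'e^{-\eta\varphi}$ is log-concave on $(0,1)$, where $\varphi'$ is the right derivative.*

**Proof.** The monotonicity requirements in (c) follow from the convexity of $\varphi$. Let $k=\varphi'e^{-\eta\varphi}$. The convexity requirements say that $k(a-y)/k(a)$ is nondecreasing in $a\in(y,1)$ for every $y$. Equivalently, $\ln k(r+y)-\ln k(r)$ is nonincreasing in $r$. This holds if $\ln k$ is concave. Conversely, it implies midpoint concavity, and a locally bounded midpoint concave function is concave. □

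**Example 14.** Since $e^{-\eta\varphi}$ is log-concave, it suffices that $\varphi'$ be log-concave. This covers $\varphi(r)=r^q$ for all $q\ge1$, the Huber loss with $\varphi'(r)=\min(r,c)$, and $\varphi(r)=\ln\cosh r$. For each of these losses, every function class has exactly the same minimax regret with continuous as with binary outcomes, at every horizon.

For $q>1$ with $q\ne2$, the condition of [1] with $c=1/\eta$ fails. At two nearby predictions, its second derivative term is of first order in their difference and can have either sign, while its squared term is of second order. □

**Example 15.** Equality of the mixability constants is weaker than (7.2). The sets $\{a:L_y(a)\le\Delta_v(y)\}$ are compact intervals, so they have a common point as soon as every two of them do. This is the principle behind the Vee Algorithm of [1].

For a smooth loss and two outcomes $y<y'$, mixability at rate $\eta$ means that the curve $(\chi(L_y(a)),\chi(L_{y'}(a)))$, for $y\le a\le y'$, is convex. Differentiating, as in the binary case [3], we find that the continuous game is $\eta$-mixable if and only if

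$$\kappa(y,a)+\kappa(y',a)\ge0\qquad\text{whenever }y<a<y'. \tag{7.3}$$

The same calculation applies at any rate.

Now let $\varphi(0)=\varphi'(0)=0$ and $\varphi''=2+\beta$, where $\beta$ is the triangular bump of height 16 on $[1/8,1/4]$. The bump has area 1. The slopes $s=\varphi'(a-y)$ and $s'=\varphi'(y'-a)$ satisfy $s+s'\le4$. At rate $1/2$, the left-hand side of (7.3) is therefore at least

$$(s+s')\Bigl(\frac{2}{ss'}-\frac12\Bigr)\ge0,$$

and it vanishes at $(y,a,y')=(0,\tfrac12,1)$. Hence both games have mixability constant $1/2$. By Theorem 4, the regret for $N$ unrestricted experts tends to $2\ln N$ in both.

However, $\varphi''/\varphi'-\varphi'/2$ is less than 8 at $r=1/8$ and greater than 11 at $r=3/16$. So $\varphi'e^{-\varphi/2}$ is not log-concave. By Corollaries 7 and 13, there are finite pools for which continuous outcomes increase the minimax regret by an amount proportional to the horizon. □
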